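# Identifying Good Arms in Convex Bandits at a Cost Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m$ of $n$ unrelated arms are good, finding one takes about $n/m$ pulls. We ask what this law becomes when the arms form a convex body in $\mathbb R^d$ and the mean reward is bounded and concave. Suppose that a fraction $\alpha$ of the arms, measured by volume or by any known log-concave prior, has mean at least $q$. We find an arm with mean at least $q-\Delta$ using $\mathrm{polylog}(\frac1{\alpha\Delta})/\Delta^2$ noisy pulls, or $\mathrm{polylog}(\frac1{\alpha\Delta})$ exact evaluations. The dimension does not appear, not even through a logarithm, and no smoothness or sparsity is assumed. This yields dimension-free bounds on unverifiable sample complexity and a dimension-free $\sqrt T$ bound on quantile regret. We also prove that no method restricted to a subspace chosen in advance can achieve this: even for linear rewards, the subspace may need dimension $\alpha^{-\Omega(1)}$.

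## 1 Introduction

Adaptive experiments often range over far more options than could ever be tried, and they succeed because good options are not too rare. Katz-Samuels and Jamieson [1] made this precise for multi-armed bandits. When $m$ of $n$ arms are good and the rest are clearly worse, certifying a good arm takes order $n$ pulls, while merely recommending one takes about $n/m$. The size of the problem drops out and only the fraction $\alpha=m/n$ remains.

Structure should improve the dependence on $\alpha$. If the arms form an interval and the mean reward is concave, golden-section search reaches the best $\alpha$ fraction with about $\log(1/\alpha)$ exact evaluations. On a convex body in $\mathbb R^d$, cutting-plane methods keep the logarithm but multiply it by a power of $d$. Blind sampling ignores $d$ but pays $1/\alpha$.

We show that both advantages are available at once. On every convex body, the cost is polynomial in $\log(1/\alpha)$, nearly optimal in the accuracy, and independent of $d$.

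### 1.1 Convex bandits

The arms are the points of a convex body $K\subset\mathbb R^d$. A pull of $x$ returns an independent draw from a $\sigma$-sub-Gaussian distribution with mean $f(x)$, where $f:K\to[0,B]$ is concave and unknown. In round $t$ the player pulls $x_t$ and recommends $O_t$. The player knows $K$, $B$ and $\sigma$. We allow $\sigma=0$, and by enlarging $B$ we assume $\sigma\le B$. An arm is *$\epsilon$-good* if $f(x)>f^*-\epsilon$, where $f^*=\sup f$.

Arms are counted by a known probability measure $\nu$ with a log-concave density and support $K$, such as the uniform measure. The counterpart of $\log(n/m)$ is
$$L(q):=\max\Big\{1,\ \log\frac1{\nu(f\ge q)}\Big\}.$$
We count only pulls. Sampling from known distributions and computing their moments are free. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Why not subsample?** The algorithm of [1] works inside *brackets*, which are random subsets of about $n/m$ arms. The natural bracket for a convex problem is a random low-dimensional affine subspace, on which any convex bandit algorithm can be run. Theorem 2 shows that this cannot give a dimension-free bound polynomial in $L(q)$. Our algorithm instead moves the distribution from which its brackets are drawn.

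### 1.2 Verifiable and unverifiable sample complexity

We use the two criteria of [1], whose distinction goes back to [2]. An algorithm is **$(\epsilon,\delta)$-PAC** if, on every instance, it stops and its final recommendation is $\epsilon$-good with probability at least $1-\delta$. It is **$(\epsilon,\delta)$-SimplePAC** if every instance admits a stopping time $\tau\ge1$ with
$$\mathbb P(O_t\text{ is $\epsilon$-good for all }t\ge\tau)\ge1-\delta .$$
Here $\tau$ may depend on the instance, so the player need not know that it has passed. We call $\mathbb E[\tau]$ the unverifiable sample complexity.

### 1.3 Motivating Examples

In both examples $\nu$ is uniform, $\epsilon\le B$ and $q=f^*-\epsilon/2$.

**Few relevant variables.** Shrinking $K$ towards a near-maximizer gives $L(q)\le d\log(4B/\epsilon)$. Our result therefore contains the classical $\mathrm{poly}(d)/\epsilon^2$ guarantee. If $K=[0,1]^d$ and $f$ depends on $s$ unknown coordinates, the same argument gives $L(q)\le s\log(4B/\epsilon)$. Identifying those coordinates takes a number of noisy pulls that grows with $d$, but finding a good arm does not.

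**Many good designs.** Let $K=[0,1]^d$, and suppose that $m<n$ of its $n=2^d$ vertices are $\epsilon/4$-good. A uniform point equals $\sum_{i\ge1}2^{-i}V_i$ for independent uniform vertices $V_i$. Its mean is at least $q$ whenever the first $\lceil\log_2(4B/\epsilon)\rceil$ of these vertices are $\epsilon/4$-good. Hence $L(q)\le1+\lceil\log_2(4B/\epsilon)\rceil\log(n/m)$, and the factor $n/m$ of [1] becomes a power of $\log(n/m)$.

### 1.4 Related work

The bounds of [1] were sharpened in [3]. For an infinite pool of unrelated arms, the complexity of reaching the top $\alpha$ fraction is $1/(\alpha\Delta^2)$ up to logarithms [4, 5]. For general reward classes it can lie anywhere between about $\log(1/\alpha)$ and $1/\alpha$ [6]. Bounds in terms of $\log(1/\alpha)$ alone are familiar under full information [7].

**Algorithms for convex bandits.** Sample complexity $\mathrm{poly}(d)/\epsilon^2$ goes back to Nemirovski and Yudin [8]; see also [9, 10]. Regret bounds have improved from $d^{5/2}\sqrt T$ [11] to $d^{3/2}\sqrt T$ [12], up to logarithms. These guarantees are vacuous with fewer than $d$ pulls. Milder dependence on $d$ is known under sparsity [13], low latent dimension [14], or a bound on the trace of the Hessian [15]. For a Gaussian prior and exact evaluations, the sampler of [16] has mild dependence on $d$, at a cost polynomial in the Lipschitz constant.

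**Random subspaces.** The closest line of work restricts the search to a random subspace [17]. The chance that such a subspace meets a level set is studied through Gordon's escape theorem in [18] and through conic geometry in [19]. For rotation-invariant $\nu$, these tools and Gaussian concentration show that dimension $O(L(q))$ suffices. Theorem 2 rules out such a statement for general convex bodies.

**Techniques.** Our update combines Eldan's stochastic localization [20] with a drift like that of natural evolution strategies [21]. Our relaxation of the reward is related to the perspective extension in [22]. The analysis relies on the recently proved Kannan–Lovász–Simonovits (KLS) conjecture [23, 24] and on the construction of Stein kernels in [25].

## 2 Lower bounds

Our first theorem uses standard change-of-measure arguments. It shows that verification must depend on $d$, and that unverifiable complexity must depend polynomially on $L(q)$.

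**Theorem 1.** *Let $K=[-1,1]^d$ with $\nu$ uniform, let $B=1$ and $\epsilon\le1/8$, and let rewards be Gaussian with variance $1$.*

*(i) For $\delta<1/4$, every $(\epsilon,\delta)$-PAC algorithm makes at least $\frac{d}{16\epsilon^2}\log\frac1{4\delta}$ pulls in expectation on the instance $f\equiv1/2$, where every arm is optimal.*

*(ii) For every $1\le\ell\le d$ and every $(\epsilon,1/8)$-SimplePAC algorithm, there is an affine $f$ with $L(f^*-\epsilon/2)\le3\ell$ and $\mathbb E[\tau]\ge c\,\ell^2/\epsilon^2$.*

The next theorem concerns brackets of any design.

**Theorem 2.** *For every sufficiently large integer $\ell$, there are a dimension $d$, a convex body $K\subset[0,1]^d$ with $\nu$ uniform, and a finite indexed family of linear rewards $f:K\to[0,1]$ such that:*

*(i) every $f$ in the family has $f^*=1$ and $L(0.95)\le4\ell$;*

*(ii) every affine subspace of dimension at most $e^{\ell/100}$ contains a $0.1$-good arm for at most a fraction $e^{-\ell/100}$ of the family.*

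**Remark 1.** By averaging, a random subspace drawn before any rewards are seen needs dimension exponential in $\ell$ to succeed with constant probability on every member of the family. Theorem 3 solves every member with $\mathrm{poly}(\ell)$ pulls.

## 3 Algorithm

The core routine looks for an arm whose mean is nearly at least a threshold $\mu_0\in[0,B]$. It receives a tolerance $\omega\in(0,B]$ and a guess $L\ge1$ for $L(\mu_0)$. Define
$$G=\{x\in K:f(x)\ge\mu_0\},\qquad r(x)=\omega+(\mu_0-f(x))_+ .$$
The *shortfall* $r$ is convex, takes values in $[\omega,2B]$, and equals $\omega$ on the convex set $G$.

The routine maintains a log-concave measure $p$ and tries to increase $p(G)$. It always works in coordinates where $p$ is *isotropic*, meaning centered with identity covariance. In these coordinates, tilting $p$ by $e^{\langle\theta,x\rangle}$ raises $\log p(G)$ to first order by $\langle\theta,v\rangle$, where
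$$v=\mathbb E_p[X\mid X\in G].$$
Estimating $v$ would take a number of pulls that grows with $d$. The routine only produces a Gaussian vector $g$ and a score $\psi$ that is slightly correlated with $\langle v,g\rangle$. The update is arranged so that the remaining noise resembles that of a Bayesian observation, which costs little in $\log p(G)$.

The shortfall is a poor score, because its slope may be far larger than its typical value. For a finite list $H\subset K$, which serves as our bracket, we use the relaxation
$$R_H(x)=\inf_{\lambda\in[0,\infty)^H}\ (1+|\lambda|_1)\ r\Big(\frac{x+\sum_{y\in H}\lambda_yy}{1+|\lambda|_1}\Big).\tag{1}$$
This is a convex problem in $|H|$ variables, so it can be solved at a cost independent of $d$. If $R_H$ is typically small compared with its slope, then adding samples to $H$ halves the slope. The probe below adds samples until the two are comparable.

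The parameters are
$$\Lambda=8L,\quad J=\lceil\log_2(2B/\omega)\rceil,\quad \kappa_j=2^{J-j+11}\omega,\quad k=\lceil C_1\Lambda^2\rceil,\quad M_j=C_2\Lambda\kappa_j,$$
$$\zeta=c_3\Lambda^{-3},\quad a=c_4\Lambda^{-2},\quad N=\lceil C_5\Lambda^6\rceil,\quad T_0=\lceil C_6\Lambda^5\rceil .$$
The constants are fixed in the order of their indices, with each $C_i$ large and each $c_i$ small. To *estimate* $R_H(x)$ means to compute it within a factor $1\pm\zeta$ by the procedure of Appendix B.2. That procedure *evaluates* a sequence of arms, pulling each until its shortfall is known to small relative error.

**Algorithm 1: Probe$(p)$.** Below, $\bar X$ denotes an average of $k$ fresh samples from $p$.

1. Let $H_0=\{0\}$. For $j<J$, form $H_{j+1}$ by adding $20kJ$ fresh samples from $p$ to $H_j$. Write $R_j=R_{H_j}$.
2. For $j=0,\dots,J-1$, estimate $R_j$ at $\lceil32\log(4J/\zeta)\rceil$ independent copies of $\bar X$. Level $j$ *passes* if at least $5/8$ of the estimates are at most $3\kappa_j/128$. Otherwise *stop at level $j$* and leave the loop.
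3. Draw $k$ independent pairs $(X_l,g_l)$ from the coupling in Lemma 4. Set $\bar X=k^{-1}\sum_l X_l$ and $g=k^{-1/2}\sum_l g_l$.
4. If the loop stopped at level $j$, obtain an estimate $\widehat R$ of $R_j(\bar X)$ and set $\psi=1-\min\{1,\widehat R/M_j\}$. Otherwise set $\psi=0$. Return $(g,\psi)$.

**Algorithm 2: Localize$(\mu_0,\omega,L)$.** Set $p_0=\nu$. For $t=0,\dots,T_0-1$:

1. Call Probe$(p_t)$ independently $N$ times, obtaining $(g_i,\psi_i)_{i\le N}$.
2. Given these outputs, draw independent signs $s_i\in\{\pm1\}$ with means $a\psi_i$. Independently draw $X_0\sim p_t$ and $g_0\sim\mathcal N(0,I)$.
3. Set
$$p_{t+1}(x)\propto p_t(x)\exp\Big(\Big\langle\frac1N\sum_{i=1}^Ns_ig_i+\frac{2X_0}N+\frac{g_0}{\sqrt N},\ x\Big\rangle-\frac{|x|^2}N\Big).$$

If any evaluation reports a shortfall of at most $180\omega$, return that arm. Note that every $p_t$ is log-concave with support $K$.

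**Algorithm 3: Search$(L,\Delta,\delta)$.** Start with any arm, $\underline q=0$ and $W=B$. Repeat the following $I_0=\lceil\log_{4/3}(B/\Delta)\rceil$ times, then return the arm held.

1. Run Localize$(\underline q+W/2,\ W/1024,\ L)$ independently $\lceil\log_2(2I_0/\delta)\rceil$ times.
2. If some run returns an arm, hold that arm and increase $\underline q$ by $W/4$.
3. Replace $W$ by $3W/4$.

## 4 Upper Bounds

### 4.1 Upper bound for reaching a quantile

**Theorem 3 (Main theorem).** *Let $L\ge1$, $\Delta\in(0,B)$ and $\delta\in(0,1)$. There is a universal constant $C$ such that, with*
$$P=C\Big(L+\log\frac B{\Delta\delta}\Big)^{C},$$
*Algorithm 3 always makes at most $P\,(1+\sigma^2/\Delta^2)$ pulls. If $\nu(f\ge q)\ge e^{-L}$, then with probability at least $1-\delta$ its output $\widehat x$ and its pulls $x_t$ satisfy*
$$f(\widehat x)\ge q-\Delta\qquad\text{and}\qquad\sum_t(q-f(x_t))_+\le P\,(B+\sigma^2/\Delta).$$

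The algorithm does not know $q$. Nothing in the bound depends on $d$ or on the shape of $K$.

**Corollary 1 (Quantile regret).** *Given $L\ge1$ and a horizon $T\ge2$, there is an algorithm such that, whenever $\nu(f\ge q)\ge e^{-L}$,*
$$\mathbb E\sum_{t=1}^T(q-f(x_t))_+\le C(L+\log T)^C\,(B+\sigma\sqrt T).$$

*Proof.* Run Algorithm 3 with $\Delta=\max\{\sigma/\sqrt T,B/T\}$ and $\delta=1/T$, and then keep pulling its output. The expected sum is at most $P(B+\sigma^2/\Delta)+T\Delta+B$. ∎

### 4.2 Upper bound for identifying an $\epsilon$-good arm

For $\epsilon\le B$ and $q\in(f^*-\epsilon,f^*]$, let $\Delta_q=q-(f^*-\epsilon)$ and
$$\mathcal H(\epsilon;q):=\Big(L(q)+\log\frac B{\Delta_q}\Big)^{C}\Big(1+\frac{\sigma^2}{\Delta_q^2}\Big).$$

**Theorem 4 ($\epsilon$-good identification).** *For every $\delta\in(0,1)$ there is an algorithm, given neither $\epsilon$ nor $L$, that is $(\epsilon,\delta)$-SimplePAC for every $\epsilon\in(0,B]$, with*
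$$\mathbb E[\tau]\le C\inf_{q\in(f^*-\epsilon,\,f^*]}\mathcal H(\epsilon;q)\,\log(2/\delta).$$

The infimum plays the role of the minimum over bracket sizes in [1]. A higher level $q$ leaves more room for error, but fewer arms reach it.

**Remark 2.** By Theorem 1(ii), the polynomial dependence on $L(q)$ and the factor $\Delta_q^{-2}$ are both necessary. We do not determine the optimal power of $L(q)$: the lower bound is $2$ and our proof gives roughly $50$. The results concern the number of pulls, and we make no claim about running time or practical performance.

## Appendix A: Proof of lower bounds

### A.1 Proof of Theorem 1

For $\theta\in\{\pm1\}^\ell$, let $f_\theta(x)=\frac12+\frac{4\epsilon}\ell\sum_{i\le\ell}\theta_ix_i$. An arm is $\epsilon$-good exactly when $\frac1\ell\sum_i\theta_ix_i>\frac34$. Let $\theta$ be uniformly random.

*(i)* Take $\ell=d$. Compare the joint law of $\theta$ and the observations when rewards follow $f\equiv\frac12$ with the joint law when they follow $f_\theta$. Since $\mathbb E_\theta\langle\theta,x\rangle^2\le d$, the divergence of the first from the second is at most $8\epsilon^2\mathbb E[\tau_{PAC}]/d$. The event $\langle\theta,O_{\tau_{PAC}}\rangle>0$ has probability at most $\frac12$ under the first law and at least $1-\delta$ under the second. By data processing, the divergence is at least $\frac12\log\frac1{4\delta}$.

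*(ii)* If $\theta_ix_i\ge7/8$ for all $i\le\ell$, then $f_\theta(x)\ge f^*-\epsilon/2$. Thus $L(f^*-\epsilon/2)\le\ell\log16\le3\ell$.

Let $t=\lceil8\max_\theta\mathbb E_\theta[\tau]\rceil$. By Markov's inequality, $O_t$ is $\epsilon$-good with probability at least $3/4$, so $\mathbb E\frac1\ell\sum_i\theta_iO_{t,i}\ge\frac5{16}$. Flipping one sign of $\theta$ changes the law of $t$ rounds by a divergence of at most $32t\epsilon^2/\ell^2$. Pinsker's inequality gives $\mathbb E[\theta_iO_{t,i}]\le4\epsilon\sqrt t/\ell$. Hence $t\ge c\ell^2/\epsilon^2$. ∎

### A.2 Proof of Theorem 2

For a tuple $I\in[d]^\ell$, let $f_I(x)=\frac1\ell\sum_{j}x_{I_j}$. Put $A=\lceil e^{\ell/20}\rceil$ and take $d$ large in terms of $\ell$. Draw $Ad$ independent uniform tuples, call them *forbidden*, and set
$$K=\{x\in[0,1]^d:\ f_F(x)\le3/4\text{ for every forbidden }F\}.$$

**Step 1: Choose the family.** Call $I$ *regular* if:

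- its entries are distinct;
- it meets at most $8\ell^2A$ forbidden tuples;
- each forbidden tuple it meets has distinct entries and shares exactly one entry with $I$.

For every realization, a uniform $I$ meets at most $\ell^2A$ forbidden tuples on average. So the second condition fails for at most $1/8$ of all tuples. Over the draw of both $I$ and the forbidden tuples, the other two conditions fail with probability $O_\ell(1/d)$. Therefore, with probability at least $3/4$, at least half of all tuples are regular. The family consists of the $f_I$ indexed by regular $I$. The indicator vector of a regular $I$ lies in $K$, so $f_I^*=1$.

**Step 2: Good arms are not too rare.** Let $X$ be uniform on $K$. Given the other coordinates, $X_i$ is uniform on an interval $[0,b]$ with $b\le1$, so its conditional mean is at most $\frac12$. If a forbidden $F$ meets a regular $I$, the Azuma–Hoeffding inequality gives, for large $\ell$,
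$$\mathbb P\Big(\sum_{i\in F\setminus I}X_i>\tfrac{3\ell}4-1\Big)\le\exp\Big(-\frac{2(\ell/4-1/2)^2}{\ell-1}\Big)\le e^{-\ell/10}.$$
With probability at least $1-8\ell^2Ae^{-\ell/10}\ge\frac12$, none of these events occurs. In that case the coordinates in $I$ are independent and uniform on $[0,1]$ given the rest. Hence $\nu(f_I\ge0.95)\ge\frac1220^{-\ell}\ge e^{-4\ell}$.

**Step 3: Count the sections.** Let $k=\lfloor e^{\ell/100}\rfloor$, and let $Q$ be a nonempty section of $K$ by an affine subspace of dimension at most $k$. Barycentric coordinates with respect to a maximum-volume simplex in $Q$ are bounded by $1$ in absolute value. So there is a matrix $Y\in[0,1]^{d\times(k+1)}$ such that every point of $Q$ equals $Y\lambda$ for some $\lambda\in[-1,1]^{k+1}$.

Round the entries of $Y$, and of all these $\lambda$, to multiples of $1/(100(k+1))$. This produces a finite set $\widetilde Q$ within Hausdorff distance $0.02$ of $Q$ in $\ell_\infty$. There are at most $(101(k+1))^{d(k+1)}$ rounded matrices. The number of sets of rounded coefficients depends only on $k$. For large $d$, the set $\widetilde Q$ therefore belongs to a deterministic collection of at most $\exp(Cdk\log(2k))$ sets.

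**Step 4: Union bound.** For each set in the collection, let $\mathcal T(\widetilde Q)=\{I:\max_{\widetilde Q}f_I\ge0.8\}$. Put $\beta=\frac12e^{-\ell/100}$. If $\mathcal T(\widetilde Q)$ contains at least a fraction $\beta$ of all tuples, it avoids the forbidden tuples with probability at most $e^{-\beta Ad}$. Since $\beta A/(k\log(2k))\to\infty$ as $\ell\to\infty$, with probability at least $3/4$ every such $\mathcal T(\widetilde Q)$ contains a forbidden tuple.

Fix a realization with this property and that of Step 1. If $\widetilde Q$ comes from a section $Q$ of $K$, then $f_F\le0.77$ on $\widetilde Q$ for every forbidden $F$. So $\mathcal T(\widetilde Q)$ contains less than a fraction $\beta$ of all tuples. It contains every regular $I$ for which $Q$ has a $0.1$-good arm. These make up at most a fraction $2\beta$ of the regular tuples. ∎

## Appendix B: Proofs of Upper Bounds

Lemma 6 shows that brackets reduce the slope of the relaxation. Lemma 7 turns this into a correlation between $\psi$ and $\langle v,g\rangle$. Lemma 8 turns the correlation into growth of $\log p(G)$.

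### B.1 Log-concave measures

Throughout B.1–B.5, $p$ is an isotropic log-concave measure with support $K$. We write $W_2$ for the quadratic Wasserstein distance. We use four known facts.

**(F1)** A log-concave real variable $\xi$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|\xi|>t)\le e^{1-t}$ [26]. Consequently $\mathbb E|\xi|\ge\frac14$, and $\log\mathbb Ee^{t\xi}\le Ct^2$ for $|t|\le\frac12$.

**(F2)** (KLS theorem [23, Theorem 1.1]; see also [24].) There is a universal $C_P$ such that $\mathrm{Var}_p\,\phi\le C_P\,\mathbb E_p|\nabla\phi|^2$ for all Lipschitz $\phi$.

**(F3)** (Gromov–Milman; see [27].) Inequality (F2) implies $p(\mathrm{dist}(\cdot,A)>t)\le2e^{-ct}$ whenever $p(A)\ge\frac12$.

**(F4)** (Talagrand; see [27].) Every probability measure $\rho$ satisfies $W_2^2(\rho,\mathcal N(0,I))\le2\,\mathrm{KL}(\rho\,\|\,\mathcal N(0,I))$.

**Lemma 1.** *If $\rho$ is a probability measure with $\|d\rho/dp\|_{L^2(p)}\le e^\lambda$ and $\lambda\ge1$, then $W_2(p,\rho)\le C\lambda$.*

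*Proof.* Write $W=W_2(p,\rho)$. By Kantorovich duality and Brenier's theorem [28], there are Lipschitz functions $\phi_0,\phi_1$ on $K$ with
$$\phi_1(z)-\phi_0(x)\le\tfrac12|x-z|^2,\qquad\mathbb E_\rho\phi_1-\mathbb E_p\phi_0=\tfrac12W^2,\qquad\mathbb E_p|\nabla\phi_0|^2=W^2 .$$
Let $A$ be the set where $\phi_0$ is at most its median under $p$. A median lies within one standard deviation of the mean, so (F2) gives
$$\phi_1(z)\le\mathbb E_p\phi_0+\sqrt{C_P}\,W+\tfrac12\mathrm{dist}(z,A)^2.$$
By Cauchy–Schwarz and (F3), $\rho(\mathrm{dist}(\cdot,A)>t)\le2e^{\lambda-ct}$. Hence $\mathbb E_\rho\mathrm{dist}(\cdot,A)^2\le C\lambda^2$. Integrating the last display against $\rho$ yields $W^2\le2\sqrt{C_P}\,W+C\lambda^2$. ∎

**Lemma 2.** *Let $|w|\le\frac18$. There is a randomized rule that selects one of two independent samples from $p$ so that the selected point has mean $w$. Its density relative to $p$ is at most $2$. In particular, $w\in K$.*

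*Proof.* Write the selected point as $\frac12(X+X')+\frac s2(X-X')$ with $s=\pm1$. As $\mathbb E[s\mid X,X']$ ranges over measurable functions with values in $[-1,1]$, the attainable means form a compact convex set. Its support function in a unit direction $u$ is
$$\tfrac12\mathbb E|\langle u,X-X'\rangle|\ge\tfrac12\mathbb E|\langle u,X\rangle|\ge\tfrac18,$$
by Jensen's inequality and (F1). The density bound is a union bound. ∎

**Lemma 3** (following [25])**.** *If $\chi\in L^2(p)$ has mean zero, there is a vector field $U$ with $\mathbb E[\chi\phi]=\mathbb E\langle U,\nabla\phi\rangle$ for all Lipschitz $\phi$. Moreover $\mathbb E|U|^2\le C_P\mathbb E\chi^2$ and $\mathbb EU=\mathbb E[\chi(X)X]$.*

*Proof.* By (F2), the map $\nabla\phi\mapsto\mathbb E[\chi\phi]$ is a linear functional of norm at most $\sqrt{C_P}\|\chi\|_2$ on a subspace of $L^2(p;\mathbb R^d)$. Apply the Riesz representation theorem. Linear $\phi$ give the last identity. ∎

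**Lemma 4.** *There are a universal $c_0>0$ and a coupling of $X\sim p$ and $g\sim\mathcal N(0,I)$ with $\mathbb E[Xg^\top]=c_0I$.*

*Proof.* Let $t=(2C_P)^{-1/2}$ and $y=tX'+g'$, where $X'\sim p$ and $g'\sim\mathcal N(0,I)$ are independent. Let $X$ be a fresh draw from the conditional law of $X'$ given $y$. Then $X\sim p$. Put $m(y)=\mathbb E[X'\mid y]$, which is bounded and Lipschitz because $K$ is compact.

For a unit vector $u$, let $\phi=\langle u,m\rangle$, and let $U$ be the field of Lemma 3 for $\chi=\langle u,\cdot\rangle$. Lemma 3 and Gaussian integration by parts give
$$\mathbb E\phi(y)^2=\mathbb E[\phi(y)\langle u,X'\rangle]=t\,\mathbb E\langle U(X'),\nabla\phi(y)\rangle=t\,\mathbb E[\phi(y)\langle U(X'),g'\rangle]\le t\sqrt{C_P\,\mathbb E\phi(y)^2}.$$
Thus $\mathbb E[mm^\top]\preceq\frac12I$. Consequently
$$\Gamma:=\mathbb E[Xg'^\top]=\mathbb E[m(y)(y-tX')^\top]=t(I-\mathbb E[mm^\top])\succeq\tfrac t2I .$$
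Set $A=\frac t2\Gamma^{-1}$ and $g=Ag'+(I-A^2)^{1/2}g''$, with $g''$ an independent standard Gaussian. This gives $c_0=t/2$. ∎

### B.2 Estimating the relaxation

The next lemma is a relative-error version of the pyramid method of [8, 9]. We include a proof because we need logarithmic dependence on the range.

**Lemma 5.** *Let $Q\subset\mathbb R^D$ be a convex body with $D\ge2$. Let $\phi:Q\to[A_0,A_1]$ be convex with $A_0>0$, and let $0<\eta\le cD^{-5}$. There is a procedure making at most $CD^7\log\frac{DA_1}{\eta A_0}$ queries with the following property. If every query is answered within a factor $e^{\pm\eta}$, then some queried point has $\phi\le(1+CD^5\eta)\inf\phi$.*

*Proof.* Call such a query *good*. Fix $x^*$ with $\phi(x^*)\le(1+\eta)\inf\phi$, and let $Q_0=x^*+\frac{\eta A_0}{A_1}(Q-x^*)$. Then $\phi\le(1+2\eta)\inf\phi$ on $Q_0$.

We run the ellipsoid method from the Löwner ellipsoid of $Q$, whose volume is at most $D^D\mathrm{vol}(Q)$. In each iteration, normalize the current ellipsoid, which contains $Q_0$, to be the unit ball. We will either make a good query or find a unit vector $u$ with $\langle u,x\rangle\le\frac1{2D}$ on $Q_0$. Such a cut multiplies the volume by at most $e^{-c/D}$ [29, Section 3.3]. A good query therefore occurs within $CD^2\log\frac{DA_1}{\eta A_0}$ iterations, after which we stop.

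**Step 1: One iteration.** Let $\rho=\frac1{4D}$ and $\theta=\rho/\sqrt D$. If $Q$ does not contain the centered ball of radius $\rho$, a separating hyperplane supplies $u$. Otherwise query the points $\pm\rho e_i$, and let $z$ be the one with the largest answer.

Now repeat the following up to $I=\lceil4\theta^{-2}\log(2\sqrt D)\rceil$ times. Put $u=z/|z|$, take an orthonormal basis $(b_i)$ of $u^\perp$, and query the points $(1-\theta^2)z\pm\theta|z|b_i$. They have norm at most $(1-\theta^2/4)|z|$. If one of their answers is at least $e^{-2\eta}$ times the answer at $z$, move $z$ to that point. Otherwise cut with $u$ and end the iteration.

**Step 2: The cut is valid.** When we cut, $\phi<\phi(z)$ on the convex hull of the points just queried. Let $x\in Q$ satisfy $|x|\le1$ and $\langle u,x\rangle>2\rho$. Put
$$\lambda=\frac{\theta^2|z|}{\langle u,x\rangle-|z|}\le\frac{\theta|z|}{\sqrt D}.$$
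The point $z+\lambda(z-x)$ has $u$-coordinate $(1-\theta^2)|z|$, and its orthogonal part has norm at most $\lambda$. So it lies in that hull, and convexity gives $\phi(x)>\phi(z)$. Either $z$ is good or $x\notin Q_0$.

**Step 3: No cut occurs.** After $I$ moves, $|z|\le\theta/2$ and $\max_i\phi(\pm\rho e_i)\le e^{(2I+2)\eta}\phi(z)$. With $\lambda=\theta/4$, the point $z+\lambda(z-x^*)$ has norm at most $\theta$, so it lies in $\mathrm{conv}\{\pm\rho e_i\}$. Convexity gives
$$(1+\lambda)\phi(z)\le e^{(2I+2)\eta}\phi(z)+\lambda\phi(x^*).$$
Since $I/\lambda\le CD^5$, the point $z$ is good, and we stop. ∎

**Evaluating an arm.** Let $\eta=c\zeta(20kJ^2+2)^{-5}$. Let $\delta_0$ be a confidence level, to be fixed in B.6. Pull $x$ until it has $i=1,2,4,\dots$ fresh samples. At each of these sizes, compute $\widehat r=\omega+(\mu_0-\text{sample mean})_+$ and $w_i=\sigma\sqrt{2\log(2/\delta_0)/i}$. Report $\widehat r$ as soon as $w_i\le\eta\widehat r/4$.

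Since $\widehat r\ge\omega$, an evaluation always uses at most
$$C\big(1+\sigma^2\eta^{-2}\omega^{-2}\log(2/\delta_0)\big)\tag{2}$$
pulls. Call it *accurate* if $|\widehat r-r(x)|\le w_i$ at every size. Each size violates this with probability at most $\delta_0$. An accurate evaluation reports $r(x)$ within a factor $e^{\pm\eta}$. It also stops once $w_i\le\eta r(x)/8$, so it obeys (2) with $r(x)$ in place of $\omega$.

**Estimating $R_H(x)$.** The objective in (1) is convex, being the perspective of $r$ composed with an affine map. It is at most $2B$ at $\lambda=0$ and at least $\omega|\lambda|_1$ everywhere. We may therefore restrict it to the simplex $|\lambda|_1\le2B/\omega$, where its values lie in $[\omega,6B^2/\omega]$.

Apply Lemma 5, listing a point of $H$ twice if $|H|=1$. Answer each query by one evaluation and return the smallest answer. If all evaluations are accurate, the result is within a factor $1\pm\zeta$ of $R_H(x)$. Our choice of $\delta_0$ ensures that, by a union bound, the evaluations in one call of Probe are all accurate except with probability at most $\zeta/2$.

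### B.3 Brackets reduce the slope

Define $\bar r(tx,t)=t\,r(x)$ for $x\in K$ and $t\ge0$, and $\bar r=+\infty$ elsewhere in $\mathbb R^{d+1}$. This function is convex and positively homogeneous, hence subadditive. Let $\mathcal C_H$ be the convex cone generated by $H\times\{1\}$. For $x,w\in\mathbb R^d$, set
$$R_H(x)=\inf_{z\in\mathcal C_H}\bar r((x,1)+z),\qquad S_H(w)=\inf_{z\in\mathcal C_H}\bar r((w,0)+z).$$
The first formula extends (1) to a convex function on $\mathbb R^d$, with $R_H\le r$ on $K$. The function $S_H$ is nonnegative and positively homogeneous. Subadditivity and the definitions give
$$R_H(x+w)\le R_H(x)+S_H(w),\tag{3}$$
$$S_{H'}(w)\le R_H(y+w)\qquad\text{if }H\subset H'\text{ and }y\in\mathrm{conv}\,H'.\tag{4}$$

Write $S_j=S_{H_j}$. Each $H_j$ contains $0$, and $K$ contains the centered ball of radius $\frac18$ by Lemma 2. Hence
$$S_j(w)\le16B|w|\le\kappa_0|w|.\tag{5}$$
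In particular, $R_j$ is finite and Lipschitz on $\mathbb R^d$.

Let $\mathcal E_j$ be the event that $\mathbb P(R_i(\bar X)\le\kappa_i/32\mid H_i)\ge\frac12$ for all $i<j$. For $j\ge1$ it is determined by $H_{j-1}$, and $\mathcal E_0$ always holds.

**Lemma 6.** *For every fixed $w\in\mathbb R^d$,*
$$\mathbb E\Big[\max_{j<J}\ \mathbf 1\{\mathcal E_j\}\,S_j(w)/\kappa_j\Big]\le2|w|.$$

*Proof.* Let $\beta_j=\sup_w\mathbb P(\mathcal E_j,\ S_j(w)>\kappa_j|w|)$. By (5), $\beta_0=0$. Fix $j$ and a unit vector $w$.

**Step 1: One group of samples.** Split the new samples in $H_{j+1}$ into $10J$ groups of $k$ pairs, and consider one group. By Lemma 2, we can select from each pair a point $Y_l$ with mean $-w/8$. By Lemma 1, we can couple each $Y_l$ with some $X_l\sim p$ so that $\mathbb E|Y_l-X_l|^2\le C$. We do this independently across pairs and independently of $H_j$. These choices belong to the analysis only.

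Let $\bar Y$ and $\bar X$ be the averages, and put $e=\bar Y+w/8-\bar X$. This is an average of $k$ independent centered vectors, so $\mathbb E|e|^2\le C/k$. For large $C_1$ we get $\mathbb P(|e|>\frac1{32})\le\frac18$.

Say that the group *succeeds* if
$$R_j(\bar X)\le\kappa_j/32,\qquad|e|\le1/32,\qquad S_j(e)\le\kappa_j|e|.$$
In that case (4) and (3) give
$$S_{j+1}(w/8)\le R_j(\bar Y+w/8)\le R_j(\bar X)+S_j(e)\le\kappa_j/16,$$
which means that $S_{j+1}(w)\le\kappa_{j+1}$.

**Step 2: Recursion.** Let $\pi=\mathbb P(S_j(e)>\kappa_j|e|\mid H_j)$. Since $e$ is independent of $H_j$, we have $\mathbb E[\mathbf 1\{\mathcal E_j\}\pi]\le\beta_j$. Therefore $\mathbb P(\mathcal E_j,\ \pi>\frac18)\le8\beta_j$.

Condition on an $H_j$ for which $\mathcal E_{j+1}$ holds and $\pi\le\frac18$. The groups are then independent, and each succeeds with probability at least $\frac12-\frac18-\frac18=\frac14$. Hence
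$$\beta_{j+1}\le8\beta_j+(3/4)^{10J},\qquad\text{so}\qquad\beta_j\le8^j(3/4)^{10J}.$$

**Step 3: Conclusion.** By (5), $S_j(w)/\kappa_j\le2^j|w|$ always. The expectation in the lemma is therefore at most
$$|w|\Big(1+\sum_{j<J}2^j\beta_j\Big)\le|w|\big(1+16^J(3/4)^{10J}\big)\le2|w|.\qquad∎$$

### B.4 The probe correlates with the good set

Call $p$ *terminal* if a call of Probe$(p)$ evaluates an arm with $r\le128\omega$ with probability at least $\frac12$.

**Lemma 7.** *Suppose that $p(G)\ge e^{-\Lambda}$ and $p$ is not terminal. Then the output of Probe$(p)$ satisfies $g\sim\mathcal N(0,I)$, $\psi\in[0,1]$ and*
$$\mathbb E[\psi\langle v,g\rangle]\ge c\Lambda^{-2}.$$

*Proof.* The first two claims hold by construction. By Lemma 1, $|v|\le W_2(p,p(\cdot\mid G))\le C\Lambda$.

**Step 1: The tests.** Let $\mathcal G$ be the $\sigma$-field generated by lines 1 and 2 of Probe. Let $\mathcal A\in\mathcal G$ be the event that both of the following hold:

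- all evaluations in line 2 are accurate;
- at every level tested, the empirical frequencies of $\{R_j(\bar X)\le\kappa_j/32\}$ and $\{R_j(\bar X)>\kappa_j/64\}$ exceed their probabilities given $H_j$ by at most $\frac18$.

By Hoeffding's inequality and B.2, $\mathbb P(\mathcal A^c)\le\zeta$. On $\mathcal A$, an estimate at most $3\kappa_j/128$ implies $R_j\le\kappa_j/32$, and a larger estimate implies $R_j>\kappa_j/64$. So if $\mathcal A$ holds and the loop stops at level $j$, then $\mathcal E_j$ holds and
$$\mathbb P(R_j(\bar X)>\kappa_j/64\mid H_j)\ge\tfrac14.\tag{6}$$

If $\mathcal A$ holds and every level passes, some answer is at most $3\kappa_{J-1}/128=96\omega$. The arm evaluated for that answer has $r\le128\omega$. Let $\mathcal S$ be the event that $\mathcal A$ holds and the loop stops at some level. Since $p$ is not terminal, $\mathbb P(\mathcal S)\ge\frac12-\zeta\ge\frac14$.

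**Step 2: Integration by parts.** For the pairs drawn in line 3, let $\chi(x)=c_0^{-1}\mathbb E[\langle v,g_1\rangle\mid X_1=x]$. Let $U$ be its field from Lemma 3. By Lemma 4, $\mathbb EU=v$ and $\mathbb E|U|^2\le C\Lambda^2$. Put $\bar U=k^{-1}\sum_lU(X_l)$. Applying Lemma 3 in each variable $X_l$ shows that, for Lipschitz $\phi$,
$$\mathbb E[\phi(\bar X)\langle v,g\rangle]=\frac{c_0}{\sqrt k}\sum_{l=1}^k\mathbb E[\phi(\bar X)\chi(X_l)]=\frac{c_0}{\sqrt k}\,\mathbb E\langle\nabla\phi(\bar X),\bar U\rangle.\tag{7}$$

**Step 3: The point $\bar X+\bar U$ is close to $G$.** Couple each $X_l$ optimally with $Z_l\sim p(\cdot\mid G)$, independently across $l$ and independently of $\mathcal G$. The average $\bar Z$ lies in $G$ by convexity. Put
$$e=\bar X+\bar U-\bar Z,\qquad e'=\bar X-\bar Z .$$
The vector $e$ is an average of $k$ independent vectors with mean $0+v-v=0$. Hence $\mathbb E|e|\le C\Lambda/\sqrt k$. Also $\mathbb E|e'|\le C\Lambda$.

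**Step 4: The correlation given $\mathcal G$.** Work on $\mathcal S$. Drop the index of the stopping level from $R_j,S_j,\kappa_j,M_j$, and write $\mathbb E'$ for expectation given $\mathcal G$. Since $\bar X$ has a density, $R$ is almost surely differentiable at $\bar X$. Convexity, (3) and $R(\bar Z)\le\omega$ give
$$\langle\nabla R(\bar X),\bar U\rangle\le R(\bar X+\bar U)-R(\bar X)\le\omega+S(e)-R(\bar X).$$

Let $\psi^\circ=1-\min\{1,R(\bar X)/M\}$. The gradient of $\min\{R,M\}$ equals $\mathbf 1\{R<M\}\nabla R$ almost everywhere. So (7) yields
$$\mathbb E'[\psi^\circ\langle v,g\rangle]\ge\frac{c_0}{M\sqrt k}\Big(\mathbb E'\big[R(\bar X)\mathbf 1\{R(\bar X)<M\}\big]-\omega-\mathbb E'S(e)\Big).$$
By (3), $R(\bar X)\le\omega+S(e')$. Markov's inequality and (6) then give
$$\mathbb E'\big[R(\bar X)\mathbf 1\{R(\bar X)<M\}\big]\ge\frac\kappa{64}\Big(\frac14-\frac{\omega+\mathbb E'S(e')}M\Big).$$
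Since $M=C_2\Lambda\kappa$ and $\omega\le2^{-12}\kappa$, we conclude that
$$\mathbb E'[\psi^\circ\langle v,g\rangle]\ge\frac{c_0}{C_2\Lambda\sqrt k}\Big(2^{-9}-\frac{\mathbb E'S(e)}\kappa-\frac{\mathbb E'S(e')}{C_2\Lambda\kappa}\Big).$$

**Step 5: Averaging.** The vectors $e,e'$ are independent of the brackets. On $\mathcal S$, the event $\mathcal E_j$ holds at the stopping level. Lemma 6 therefore gives
$$\mathbb E[\mathbf 1\{\mathcal S\}\psi^\circ\langle v,g\rangle]\ge\frac{c_0}{C_2\Lambda\sqrt k}\Big(2^{-11}-2\mathbb E|e|-\frac{2\mathbb E|e'|}{C_2\Lambda}\Big)\ge c\Lambda^{-2},$$
once $C_1$ and $C_2$ are large.

It remains to replace $\mathbf 1\{\mathcal S\}\psi^\circ$ by $\psi$. On $\mathcal A\setminus\mathcal S$ both vanish. The event $\mathcal A^c$ is independent of $g$, so it changes the expectation by at most $\zeta|v|$. On $\mathcal S$, given $\mathcal G$ and the pairs of line 3, we have $|\psi-\psi^\circ|\le\zeta$ except with probability at most $\zeta$. This changes the expectation by at most $2\zeta|v|$. The total error is at most $3\zeta|v|\le Cc_3\Lambda^{-2}$, which is less than half of the main term for small $c_3$. ∎

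### B.5 One round of localization

**Lemma 8.** *Under the hypotheses of Lemma 7, one round of Algorithm 2 takes $p$ to a measure $p'$ with*
$$\mathbb E\log p'(G)\ge\log p(G)+c\Lambda^{-4}.$$

*Proof.* **Step 1: The mean of the tilt.** Let $\theta=\mathbb E[s_1g_1]=a\,\mathbb E[\psi g]$. Then $|\theta|\le a$, and $\langle\theta,v\rangle\ge ca\Lambda^{-2}$ by Lemma 7. Let $p^\theta\propto e^{\langle\theta,x\rangle}p$. Jensen's inequality gives $\int_Ge^{\langle\theta,x\rangle}dp\ge p(G)e^{\langle\theta,v\rangle}$. With (F1), this yields
$$\log p^\theta(G)\ge\log p(G)+ca\Lambda^{-2}-Ca^2.\tag{8}$$
The same two bounds show that the density of $p^\theta(\cdot\mid G)$ relative to $p$ has $L^2(p)$ norm at most $Ce^\Lambda$. By Lemma 1,
$$W_2(p,p^\theta(\cdot\mid G))\le C\Lambda.\tag{9}$$

**Step 2: The remaining update is a posterior.** Put $h=2/N$ and
$$y=\sqrt h\,X_0+\frac1{\sqrt{2N}}\sum_{i=1}^N(s_ig_i-\theta)+\frac{g_0}{\sqrt2}.$$
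The update in Algorithm 2 is exactly $p'(x)\propto p^\theta(x)\exp(-\frac12|y-\sqrt h\,x|^2)$.

Let $\pi$ and $\pi_G$ be the densities of $\sqrt h\,Z+g'$, where $g'$ is an independent standard Gaussian and $Z$ has law $p^\theta$ or $p^\theta(\cdot\mid G)$ respectively. Bayes' formula gives $p'(G)=p^\theta(G)\,\pi_G(y)/\pi(y)$. Writing $Q$ for the law of $y$, we obtain
$$\mathbb E\log p'(G)=\log p^\theta(G)+\mathrm{KL}(Q\|\pi)-\mathrm{KL}(Q\|\pi_G)\ge\log p^\theta(G)-\mathrm{KL}(Q\|\pi_G).\tag{10}$$

**Step 3: Bounding the divergence.** Let $\bar\psi(z)=\mathbb E[\psi\mid g=z]$. The density of $s_ig_i$ relative to $\mathcal N(0,I)$ is $1+\frac a2(\bar\psi(z)-\bar\psi(-z))$. Its $\chi^2$ divergence, and hence its KL divergence, is at most $a^2/4$. By (F4), we can couple each $s_ig_i$ with a standard Gaussian $g_i'$, independently across $i$, so that $\mathbb E|s_ig_i-g_i'|^2\le a^2/2$. Independently, couple $X_0$ with $Z\sim p^\theta(\cdot\mid G)$ as in (9).

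The vector
$$y'=\sqrt h\,Z+\frac1{\sqrt{2N}}\sum_{i=1}^Ng_i'+\frac{g_0}{\sqrt2}$$
has density $\pi_G$. Given everything except $g_0$, both $y$ and $y'$ are Gaussian with covariance $\frac12I$. The vectors $s_ig_i-\theta-g_i'$ are independent and centered. Joint convexity of the divergence gives
$$\mathrm{KL}(Q\|\pi_G)\le\mathbb E|y-y'|^2\le Ch\Lambda^2+a^2/4 .$$

Combining this with (8) and (10), the expected gain is at least $ca\Lambda^{-2}-Ca^2-C\Lambda^2/N$. This is at least a positive constant times $\Lambda^{-4}$ when $c_4$ is small and $C_5$ is then large. ∎

### B.6 Proof of Theorem 3

Let $\mathcal L=L+\log\frac B{\Delta\delta}$, and write $\mathrm{poly}$ for any quantity bounded by $C\mathcal L^C$.

**Step 1: The number of pulls.** Every call of Localize has $\mu_0\in[0,B]$ and $\Delta/1024\le\omega\le B$, so $J\le C\mathcal L$. The quantities $k$, $N$, $T_0$, $1/\zeta$, $1/\eta$ and the bracket sizes are all $\mathrm{poly}$. By Lemma 5, the total number of evaluations is at most $\mathrm{poly}$, whatever the value of $\delta_0$.

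Take $\delta_0=e^{-C'\mathcal L}$ for a large universal $C'$. Since $\sigma\le B$, each evaluation examines at most $C(\mathcal L+\log C')$ sample sizes. The failure probabilities of all evaluations then sum to at most $\zeta\delta/2$. This is the choice of $\delta_0$ promised in B.2. By (2), the total number of pulls is always at most $\mathrm{poly}\cdot(1+\sigma^2/\Delta^2)$.

**Step 2: One run of Localize.** Suppose that $\mu_0\le q$, so that $\nu(G)\ge e^{-L}$. Let $\Phi_t=\log(1/p_t(G))\ge0$. Let $\vartheta$ be the first $t$ at which $\Phi_t>\Lambda$, or $p_t$ is terminal, or $t=T_0$. By Lemma 8,
$$\Phi_{t\wedge\vartheta}+c\Lambda^{-4}(t\wedge\vartheta)$$
is a nonnegative supermartingale with initial value at most $L$. Hence $\mathbb P(\Phi_\vartheta>\Lambda)\le\frac18$, and $\mathbb P(\vartheta=T_0)\le\frac18$ for large $C_6$.

Outside these two events, the run calls Probe $N\ge3$ times on a terminal measure. So with probability at least $\frac12$, the run evaluates an arm with $r\le128\omega$.

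**Step 3: The search over thresholds.** With probability at least $1-\delta$, all evaluations are accurate and every stage with $\mu_0\le q$ evaluates an arm with $r\le128\omega$. Work on this event. Every such stage returns an arm, because $128e^\eta\le180$. Any arm returned at any stage has $r\le180e^\eta\omega\le W/4$, so its mean is at least $\underline q+W/4$.

We claim that the arm held always has mean at least $\underline q$, and that $q\le\underline q+W$. Both statements hold initially. If a stage returns an arm, the first is preserved by the bound just proved, and $\underline q+W$ is unchanged. If a stage returns no arm, then $q<\mu_0=\underline q+W/2$, so $W$ can be reduced to $3W/4$. At the end $W\le\Delta$, and hence $f(\widehat x)\ge q-\Delta$.

**Step 4: The cumulative shortfall.** On the same event, at every stage,
$$(q-f(x))_+\le W/2+(\mu_0-f(x))_+\le512\,r(x).$$
An accurate evaluation of $x$ uses at most $\mathrm{poly}\cdot(1+\sigma^2/r(x)^2)$ pulls. It therefore contributes at most $\mathrm{poly}\cdot(B+\sigma^2/\omega)$ to the sum. Adding over all evaluations completes the proof. ∎

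### B.7 Proof of Theorem 4

**Step 1: The algorithm.** For $i\ge0$ and $j\ge1$, let $\Delta^{(j)}=2^{-j}B$. Let $Q_{ij}$ be the bound of Theorem 3 on the number of pulls made by Search$(2^i,\Delta^{(j)},\frac18)$. We may assume $Q_{ij}\ge2^{i+1}$.

The algorithm runs in epochs $s=1,2,\dots$. In epoch $s$, for each $i$ with $Q_{i1}\le2^s$, take the largest $j$ with $Q_{ij}\le2^s$ and run the corresponding search. Pull its output $\lceil1+2\sigma^2(\Delta^{(j)})^{-2}\log(4s^3/\delta)\rceil$ more times. Give that arm a score equal to the sample mean minus $\Delta^{(j)}$. These scores are lower confidence bounds, and as in [1] we always recommend the arm with the highest one so far.

Epoch $s$ has at most $s$ searches, so it ends by time $Cs2^s\log(2s/\delta)$. With probability at least $1-\sum_s s\cdot\frac\delta{2s^3}\ge1-\delta$, every score lies between the true mean minus $2\Delta^{(j)}$ and the true mean.

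**Step 2: The stopping time.** Fix $q$ for which $\mathcal H(\epsilon;q)$ is within a factor $2$ of its infimum. Choose $i$ with $L(q)\le2^i<2L(q)$. Let $j_0$ be the smallest index with $\Delta^{(j_0)}\le\Delta_q/4$, and let $s_0=\lceil\log_2Q_{ij_0}\rceil$.

Every epoch $s\ge s_0$ contains a search with this $i$ and some $j\ge j_0$. By Theorem 3, given the past, it returns an arm with mean at least $q-\Delta_q/4$ with probability at least $\frac78$. Let $\tau$ be the end of the first epoch $s\ge s_0$ in which this happens.

On the event of Step 1, that arm has score at least $q-3\Delta_q/4>f^*-\epsilon$. The mean of every recommendation from time $\tau$ onward is at least this score, so all of them are $\epsilon$-good.

**Step 3: The expectation.** We have
$$\mathbb E[\tau]\le\sum_{s\ge s_0}8^{-(s-s_0)}\,Cs2^s\log(2s/\delta)\le Cs_0^2\,2^{s_0}\log(2/\delta).$$
Here $2^{s_0}\le2Q_{ij_0}$. Also $s_0\le C(L(q)+\log(B/\Delta_q))$, because $\sigma\le B$. Enlarging the exponent in $\mathcal H$ gives the result. ∎
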